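# Policy Smoothing by Reflections: A Short Proof of the Robustness Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy smoothing defends a reinforcement learning (RL) agent by adding Gaussian noise to its observations. Kumar, Levine and Feizi proved that the resulting certificate against an adaptive, randomized adversary with a total $\ell_2$ budget is as strong as the certificate for a static input. We give a short proof of their theorem in full generality. We keep one hidden Gaussian number whose mean, under attack, is the adversary's unspent budget. In each round, one reflection turns this number and some fresh noise into the offset seen by the agent and the next hidden number. The whole episode is thus a randomized function of a single real input, and the theorem reduces to an inequality on the real line. Adaptivity is handled using only the spherical symmetry of the Gaussian distribution. The same proof covers episodes of infinite length.

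## 1 Introduction

Policies represented by neural networks can be made to fail by small changes to their observations (Huang et al., 2017). For classifiers, randomized smoothing gives provable protection against such changes (Lécuyer et al., 2019; Cohen et al., 2019). Kumar et al. (2022) carried this protection over to RL, where the attacker can watch an episode unfold and choose when to strike. This paper gives a simpler proof of their main theorem.

**Problem setup.** In round $i$, an adversary adds a vector $\epsilon_i\in\mathbb{R}^d$ to the agent's observation, and the agent adds fresh noise $\delta_i\sim\mathcal{N}(0,\sigma^2I)$. The direction and length of $\epsilon_i$ may be random and may depend on the past. The only constraint is $\sum_i\|\epsilon_i\|_2^2\le B^2$.

**Objective.** Suppose an event, such as reaching a given total reward, has probability at least $p$ without the adversary. The theorem says that its probability under attack is at least
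$$\Phi\big(\Phi^{-1}(p)-B/\sigma\big),$$
where $\Phi$ is the standard normal CDF.

**Static vs. adaptive attacks.** If the perturbations are fixed in advance, the sums $\epsilon_i+\delta_i$ form one shifted Gaussian vector, and the bound is that of Cohen et al. (2019). Under an adaptive attack these sums need not be jointly Gaussian, so the static bound does not apply to them directly.

**Technical contributions.** The contribution is a one-line update rule that removes this difficulty. Let $r_i$ be the budget left after round $i$. The vectors $(r_{i-1},0)$ and $(r_i,\epsilon_i)$ have equal length, so a reflection takes the first to the second. The same reflection takes a spherical Gaussian centered at the first to one centered at the second, and it preserves a spherical Gaussian centered at the origin. Applied once per round, it generates the attacked episode from a sample of $\mathcal{N}(B,\sigma^2)$ and the clean episode from a sample of $\mathcal{N}(0,\sigma^2)$ (Lemma 1). What remains is the static bound in one dimension (Lemma 2), which is the smallest case of the theorem. We prove both lemmas from scratch.

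The idea of simulating an interaction from one Gaussian sample is due to Smith and Thakurta (2022). What we add is the construction by reflections and its one-paragraph verification.

## 2 Prior Work

**Robust RL.** The proof of Kumar et al. (2022) first makes the adversary deterministic and then makes it exhaust its budget. It forms the likelihood ratio of entire episodes and merges rounds, from last to first, while tracking a worst-case set under two distributions. Several applications of the Neyman–Pearson lemma connect these stages. We keep their model and their notion of remaining budget. We also share their intuition that only the length of a Gaussian shift matters. None of the four stages is needed here.

**Fully Adaptive Composition.** The theorem also follows from fully adaptive composition for Gaussian differential privacy, proved independently by Smith and Thakurta (2022) and by Koskela et al. (2023).

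Smith and Thakurta's proof is the closest to ours, and the existence statement in Lemma 1 is a consequence of their theorem. They reduce to scalar queries with normalized sizes $m=(m_1,m_2,\ldots)$. Given the input sample $W_0$, they answer with $m_iW_0+U_i$, where $U$ has the possibly singular covariance $I-mm^\top$. To sample $U$ online, they choose canonical Cholesky factors and show that these are consistent as $m$ grows. They then pass from fixed queries to adaptive ones. Our simulator stores one hidden number in place of a growing factorization, and a single invariant covers vector-valued, randomized and adaptive perturbations at once.

Koskela et al. build a supermartingale for the hockey-stick divergence, using the composition theorem of Dong et al. (2022) at each step. Regehr et al. (2026) and Tran et al. (2026) recover the result from general theories of privacy filters based on the Blackwell order. Our hidden number can be viewed as a concrete sample of what Regehr et al. call a residue.

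**Adaptive Gaussian Shifts.** An early relative of the theorem is the result of Shepp et al. (1969) that feedback does not help binary signalling over a Gaussian channel with a peak energy constraint. A recent paper on Langevin Monte Carlo (arXiv:2612.19641, Section 3.3) gives the hockey-stick form of the bound. We have seen only the statement of that lemma, and do not compare with its proof.

Standard change-of-measure tools also give a short route. One adds a round to spend any leftover budget and computes the likelihood ratio of the extended episode. One then identifies its law through an exponential martingale and the uniqueness theorem for moment generating functions. Our proof uses none of these steps, and its only density ratio is that of two normal distributions on the line.

**Provable Robustness in Static Settings.** Lemma 2 is the one-dimensional case of the bound of Cohen et al. (2019), and its proof is the classical argument of Neyman and Pearson (1933). Rotating Gaussian shifts of *prescribed* lengths is also standard (Dong et al., 2022; Koskela and Honkela, 2021). The reflections are those of Householder (1958). Lu (2021) uses adaptively chosen reflections for a different task, simulating dynamics driven by random matrices.

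## 3 Preliminaries and Notations

We use the model of Kumar et al. (2022), with $\sigma>0$ and $B\ge0$. System $\mathbf{A}$ consists of the environment and the agent. It emits *tokens*, which lie in a measurable space $\mathcal{T}$ and record states, actions, observations and rewards. System $\mathbf{B}$ consists of the adversary and the noise. A bit $b\in\{0,1\}$ says whether the attack is applied. Round $i=1,\ldots,t$ has three steps:

1. System $\mathbf{A}$ draws a token $\tau_i$ from a distribution depending on $\tau_1,\eta_1,\ldots,\tau_{i-1},\eta_{i-1}$.
2. The adversary draws a *perturbation* $\epsilon_i\in\mathbb{R}^d$ from a distribution depending on the history, including $\tau_i$.
3. System $\mathbf{A}$ receives the *offset* $\eta_i=b\epsilon_i+\delta_i$, where $\delta_i\sim\mathcal{N}(0,\sigma^2I)$ is fresh.

The *history* is the list of all tokens, perturbations and offsets produced so far. If the adversary remembers its private coins, we list those too. All rules are measurable, and no Markov property is assumed.

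The *episode* is $(\tau_1,\eta_1,\ldots,\tau_t,\eta_t)$. We call it $X$ when $b=0$ and $Y$ when $b=1$. For $b=0$ the perturbations never reach $\mathbf{A}$, so $X$ is the episode with no adversary. The event to be certified is given by a deterministic or randomized $0/1$-function $h$ of the episode.

The adversary satisfies $\sum_i\|\epsilon_i\|_2^2\le B^2$. We may take this to hold on every history, since replacing any perturbation that would overspend by $0$ changes the law of neither $X$ nor $Y$. The *remaining budget* is
$$r_0=B,\qquad r_i=\sqrt{r_{i-1}^2-\|\epsilon_i\|_2^2}.\tag{1}$$

We use two elementary facts.

- If $V\sim\mathcal{N}(m,\sigma^2I)$ and $H$ is orthogonal, then $HV\sim\mathcal{N}(Hm,\sigma^2I)$. In particular, the coordinates of $HV$ are independent.
- If $\|u\|_2=\|v\|_2$, the *reflection* $H=I-2(u-v)(u-v)^\top/\|u-v\|_2^2$ is orthogonal and takes $u$ to $v$. For $u=v$ we set $H=I$. This matrix is a measurable function of $(u,v)$.

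## 4 Provably Robust RL

### 4.1 Reduction to One Dimension

Define a randomized procedure $F$ that takes a real number $g_0$ and returns an episode.

> **Procedure $F$.** In round $i$, draw $\tau_i$ and $\epsilon_i$ as in steps 1 and 2. By (1), the vectors $(r_{i-1},0)$ and $(r_i,\epsilon_i)$ in $\mathbb{R}\times\mathbb{R}^d$ have equal length. Let $H_i$ be the reflection taking the first to the second. In place of step 3, draw a fresh $\xi_i\sim\mathcal{N}(0,\sigma^2I_d)$ and set
> $$(g_i,\eta_i)=H_i\,(g_{i-1},\xi_i).\tag{2}$$

The variables $g_i$ and $\xi_i$ are hidden, meaning that they are not part of the history. The procedure makes no use of $b$.

**Lemma 1 (Reduction to One Gaussian).** *If $g\sim\mathcal{N}(0,\sigma^2)$, then $F(g)$ has the law of $X$ and $F(g+B)$ has the law of $Y$.*

Intuitively, the mean of the hidden number holds the unspent budget, and the reflection moves exactly the requested amount into the offset. If the mean starts at zero, there is nothing to move and every offset is pure noise. Appendix B gives an example, and Appendix C gives the proof.

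**Lemma 2 (Static Bound on the Line).** *Let $g\sim\mathcal{N}(0,\sigma^2)$, let $f:\mathbb{R}\to[0,1]$ be measurable, and let $p\in[0,1]$. If $\mathbb{E}f(g)\ge p$, then $\mathbb{E}f(g+B)\ge\Phi(\Phi^{-1}(p)-B/\sigma)$.*

In words, the indicator of a left half-line suffers most from a shift to the right (Appendix D). Taking $f(x)=\mathbb{P}[h(F(x))=1]$ gives the theorem (Appendix E).

**Theorem 1 (Robustness Guarantee; Kumar et al., 2022).** *For every system $\mathbf{A}$, every adversary with budget $B$, every $h$ and every $p\in[0,1]$, if $\mathbb{P}[h(X)=1]\ge p$, then*
$$\mathbb{P}[h(Y)=1]\ge\Phi\big(\Phi^{-1}(p)-B/\sigma\big).$$

Applying the theorem to $1-h$ gives the matching upper bound: if $\mathbb{P}[h(X)=1]\le p$, then $\mathbb{P}[h(Y)=1]\le\Phi(\Phi^{-1}(p)+B/\sigma)$.

The procedure runs forward and never refers to $t$. The law of an infinite sequence is determined by the laws of its finite prefixes, so Lemma 1 and Theorem 1 also hold for $t=\infty$.

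### 4.2 Policy Smoothing

The smoothed agent feeds its observation plus the offset $\eta_i$ to its policy. Its total reward $R$ is a function of the episode. The reward certificate follows as in Kumar et al. (2020, 2022), by applying Theorem 1 to each indicator $\mathbf{1}\{R>x\}$. For example, when $R\ge0$,
$$\mathbb{E}R(Y)=\int_0^\infty\mathbb{P}[R(Y)>x]\,dx\ \ge\ \int_0^\infty\Phi\Big(\Phi^{-1}\big(\mathbb{P}[R(X)>x]\big)-B/\sigma\Big)\,dx.$$
Since $t=\infty$ is allowed, a discounted reward need not be truncated.

## 5 Conclusion

An adaptive attack on a smoothed policy is a randomized function of a static attack on one real number. One reflection per round exhibits this function, and the policy smoothing certificate then follows from the one-dimensional bound.

## Appendix

### A Tightness of the Certificate

The example of Kumar et al. (2022) shows that the bound cannot be improved. Let $h=1$ exactly when the first coordinate of $\eta_1$ is at most $\sigma\Phi^{-1}(p)$, and let $\epsilon_1=(B,0,\ldots,0)$. Then $\mathbb{P}[h(X)=1]=p$ and $\mathbb{P}[h(Y)=1]=\Phi(\Phi^{-1}(p)-B/\sigma)$.

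### B Static vs. Adaptive Setting

This example is for illustration only. Take $d=1$, $t=2$ and $B=1$, with $\epsilon_1=\frac35$ and $\epsilon_2=\frac45\operatorname{sign}(\eta_1)$. Under attack, $(\eta_1,\eta_2)$ is not a Gaussian vector. Rule (2) gives
$$g_1=\tfrac45g_0+\tfrac35\xi_1,\qquad \eta_1=\tfrac35g_0-\tfrac45\xi_1,\qquad \eta_2=\operatorname{sign}(\eta_1)\,g_1.$$
If $g_0\sim\mathcal{N}(b,\sigma^2)$, then $\eta_1$ and $g_1$ are independent normals with variance $\sigma^2$ and means $\frac35b$ and $\frac45b$. So the same formulas produce the clean offsets for $b=0$ and the attacked offsets for $b=1$.

### C Proof of Lemma 1

**Statement:** *If $g\sim\mathcal{N}(0,\sigma^2)$, then $F(g)$ has the law of $X$ and $F(g+B)$ has the law of $Y$.*

*Proof.* Fix $b\in\{0,1\}$ and run $F$ on $g_0=g+bB$. We show by induction that
$$\text{given the history after round } i,\qquad g_i\sim\mathcal{N}(b\,r_i,\sigma^2).\tag{3}$$
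This holds for $i=0$. Assume it for $i-1$. The token $\tau_i$ and the perturbation $\epsilon_i$ are drawn using only the history and fresh randomness, so conditioning on them as well leaves the law of $g_{i-1}$ unchanged. Under this conditioning, $H_i$ is a fixed orthogonal matrix and $(g_{i-1},\xi_i)\sim\mathcal{N}\big(b\,(r_{i-1},0),\sigma^2I\big)$. Hence, by (2),
$$(g_i,\eta_i)\sim\mathcal{N}\big(b\,(r_i,\epsilon_i),\sigma^2I\big).$$
Here $g_i$ is independent of $\eta_i$, so conditioning further on $\eta_i$ gives (3).

The same display shows that $\eta_i\sim\mathcal{N}(b\epsilon_i,\sigma^2I)$ given the history preceding it, exactly as in step 3 of the game with bit $b$. Steps 1 and 2 are those of the game by construction. Every entry of the history therefore has the same conditional law in $F$ as in the game, and so the episodes have the same law. ∎

### D Proof of Lemma 2

**Statement:** *If $g\sim\mathcal{N}(0,\sigma^2)$, $f:\mathbb{R}\to[0,1]$ is measurable and $\mathbb{E}f(g)\ge p$, then $\mathbb{E}f(g+B)\ge\Phi(\Phi^{-1}(p)-B/\sigma)$.*

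*Proof.* The case $p=0$ is trivial and the case $p=1$ follows by letting $p\uparrow1$, so assume $0<p<1$. Put $a=\sigma\Phi^{-1}(p)$ and $k(x)=f(x)-\mathbf{1}\{x\le a\}$, so that $\mathbb{E}k(g)\ge0$. The density of $g+B$ divided by that of $g$ is $L(x)=e^{(Bx-B^2/2)/\sigma^2}$, which is nondecreasing. Since $k(x)\le0$ for $x\le a$ and $k(x)\ge0$ for $x>a$, we have $k(x)L(x)\ge k(x)L(a)$ for all $x$. Therefore
$$\mathbb{E}k(g+B)=\mathbb{E}[k(g)L(g)]\ge L(a)\,\mathbb{E}k(g)\ge0.$$
That is, $\mathbb{E}f(g+B)\ge\mathbb{P}[g+B\le a]=\Phi(\Phi^{-1}(p)-B/\sigma)$. ∎

### E Proof of Theorem 1

**Statement:** *If $\mathbb{P}[h(X)=1]\ge p$, then $\mathbb{P}[h(Y)=1]\ge\Phi(\Phi^{-1}(p)-B/\sigma)$.*

*Proof.* Let $f(x)=\mathbb{P}[h(F(x))=1]$, where the probability is over the randomness of $F$ and $h$. By Lemma 1, $\mathbb{E}f(g)=\mathbb{P}[h(X)=1]\ge p$ and $\mathbb{E}f(g+B)=\mathbb{P}[h(Y)=1]$. Now apply Lemma 2. ∎
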